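# The Sample Complexity of Stochastic Discrete Maximization: Linear Programs, Semidefinite Programs and Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient methods optimize a convex Lipschitz expectation from a number of samples that does not depend on the dimension. Karimi, Lucic, Hassani and Krause carried this guarantee over to coverage functions, at the price of the factor $1-1/e$ lost by a concave relaxation. We determine when such a price must be paid. For every finite family of local objective terms and every target approximation ratio, problems on $k$ variables fall into one of three regimes. Up to the integrality ratio of the basic linear program, a constant number of samples suffices. Above it, and up to the integrality ratio of the basic semidefinite program, $\Theta(\log k)$ samples are necessary and sufficient. Beyond that, the problem is intractable under the Unique Games Conjecture. Our sample lower bounds are unconditional and allow unlimited computation. For coverage functions over a partition matroid, any ratio above $1-1/e$ needs $\Omega(\log^2 k)$ samples, and the cost of near-optimal solutions is governed by the best constant-query locally decodable codes.

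## 1 Introduction

Many discrete objectives in machine learning are sums of local terms. Examples include coverage, cuts, facility location and satisfiability. Often the objective is also random: one observes several past instances, such as realized cascades in a network, and wants a solution that is good on average for future ones. The number of instances needed is then as important as the running time.

The classical approach optimizes the sample average and takes a union bound over solutions, which uses a number of samples at least linear in the solution size $k$. Karimi et al. [1] proposed a different approach for weighted coverage functions. They replace each term by its concave envelope, run stochastic gradient ascent, and round. This gives expected value $(1-1/e)\mathrm{OPT}-\varepsilon$ from $B^2\rho^2/\varepsilon^2$ samples, where $B$ is the radius of the feasible region and $\rho$ bounds the gradients. For fixed $B\rho$, the size of the problem plays no role.

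This raises two questions. Which other discrete problems admit such a guarantee? And is the loss caused by the relaxation necessary? The usual justification for $1-1/e$ is NP-hardness [2], which says nothing about samples. For Max-Cut the same relaxation gives only $1/2$, although $0.878$ is attainable in polynomial time.

In this paper we show that the method of [1], with a suitable rounding, is optimal for every family of terms. Whatever ratio can be reached from boundedly many samples, it reaches. We also determine the order of the sample complexity throughout the range in which semidefinite programming does better.

**Our contributions.** We (i) extend the dimension-free guarantee to every family of terms, with the integrality ratio of the basic linear program; (ii) prove that every better ratio requires $\Omega(\log k)$ samples; (iii) give, for every finite family, a polynomial-time algorithm that reaches the ratio of the basic semidefinite program from $O(\log k)$ samples; (iv) separate gradient ascent from Greedy statistically; and (v) prove superlogarithmic lower bounds for coverage functions, including an equivalence with locally decodable codes. Items (i)–(iii) form our main result, Theorem 5.

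## 2 Background and problem formulation

Fix $q\ge2$. A solution is an assignment $x\in[q]^k$, or equivalently a base of the partition matroid with $k$ parts of size $q$. A *family* $\Lambda$ is a nonempty set of functions $\psi:[q]^r\to\mathbb R_+$ of arbitrary arities $r\ge1$, each depending on all its arguments. A *$\Lambda$-objective* is a finite sum, given by its list of terms,
$$f(x)=\sum_e w_e\,\psi_e(x_e),\qquad w_e\ge0,\quad \psi_e\in\Lambda,$$
where $x_e$ is a tuple of distinct variables. Its maximum is $\mathrm{OPT}(f)$. Up to an additive constant, weighted coverage functions are the objectives of the family $\mathrm{Cov}_q$ of functions $\mathbb I(y_j\in A_j\text{ for some }j)$ with $\emptyset\ne A_j\subsetneq[q]$.

Let $\Delta$ be the set of distributions on $[q]$. For $\mu\in\Delta^k$, the multilinear extension $F_f(\mu)$ is the mean of $f$ under independent labels $x_i\sim\mu_i$. The concave envelope $\psi^+(\mu_1,\dots,\mu_r)$ is the largest mean of $\psi$ under a distribution with these marginals. The relaxation of [1] generalizes to the *basic linear program*
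$$\bar F_f(\mu)=\sum_e w_e\psi_e^+(\mu_e),\qquad \mathrm{LP}(f)=\max_{\mu\in\Delta^k}\bar F_f(\mu).$$

Fix a unit vector $u_0$. A *frame* is a $q$-tuple of pairwise orthogonal vectors with sum $u_0$. Let $\mathcal K$ be the set of Gram matrices of $k$ frames. These are the positive semidefinite $qk\times qk$ matrices whose diagonal $q\times q$ blocks are diagonal and whose blocks all have entry sum one. Write $X_e$ for the principal submatrix on the variables of term $e$. For a signed measure $\nu$ on their labels, put $M(\nu)_{(i,a),(j,b)}=\nu(x_i=a,\,x_j=b)$. The *basic semidefinite program* is
$$\mathrm{SDP}(f)=\max\Big\{\sum_e w_e\mathbb E_{\nu_e}\psi_e:\ X\in\mathcal K,\ \nu_e\text{ a distribution with }M(\nu_e)=X_e\Big\}.$$
The integrality ratios $\alpha_{\rm LP}\le\alpha_{\rm SDP}$ of $\Lambda$ are the infima of $\mathrm{OPT}/\mathrm{LP}$ and $\mathrm{OPT}/\mathrm{SDP}$ over nonzero $\Lambda$-objectives.

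**Problem formulation.** Let $\mathrm{osc}_i(\psi)$ be the largest change in $\psi$ caused by changing variable $i$. Define
$$\sigma_i(f)=\sum_{e\ni i}w_e\,\mathrm{osc}_i(\psi_e),\qquad L(f)=\Big(k\sum_i\sigma_i(f)^2\Big)^{1/2}\ \ge\ \sum_i\sigma_i(f).$$
For example, the fraction of edges cut in a regular graph has $L=2$. For coverage functions one may take $B^2=k$ and $\rho^2=\sum_v f(\{v\})^2$ in [1], and $L$ is within a factor $\sqrt q$ of $B\rho$. Some such parameter is needed: if a sample may put all its weight on one variable, even linear objectives require $\Omega(k)$ samples. By scaling, we assume $L\le1$.

Let $\Gamma$ be an unknown, finitely supported distribution on $\Lambda$-objectives $f_\gamma$ with $L(f_\gamma)\le1$, and let $f=\mathbb E_{\gamma\sim\Gamma}f_\gamma$. The terms within one sample may be arbitrarily dependent. An algorithm sees $m$ independent samples in full and must output $x$ with
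$$\mathbb E f(x)\ \ge\ \alpha\,\mathrm{OPT}(f)-\varepsilon. \tag{1}$$
Let $m_\Lambda(k,\alpha,\varepsilon)$ be the least $m$ for which some randomized algorithm, with no limit on time, satisfies (1) for every $\Gamma$. A union bound gives $m_\Lambda=O(k)$. Asymptotic notation refers to $k\to\infty$ with $\Lambda,\alpha,\varepsilon$ fixed.

**Further related work.** Gradient methods were extended to general monotone submodular objectives in [3, 4, 5], and concave relaxations to online problems in [6]. The lower bound in [4] concerns the dependence on $\varepsilon$ in an oracle model. Convex Lipschitz problems can be learned without uniform convergence [7]. Cheng et al. [8] study additive error for general Lipschitz functions of integer variables. To our knowledge, how the sample complexity of a given family depends on the approximation ratio was not known.

The two relaxations are thresholds in other models. The semidefinite program is optimal in polynomial time under the Unique Games Conjecture [9, 10]. The linear program is optimal for constant-time algorithms [11] and small-space multi-pass streaming [12]. Those lower bounds limit computation on, or access to, a single instance. Ours limit neither.

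The closest statistical result is due to Briët, Dvir and Gopi [13]. They show that slow *uniform convergence* of smooth polynomials is equivalent to the existence of locally decodable codes, and we use their theorem in Section 4. Failure of uniform convergence does not by itself prevent optimization, as [1] illustrates.

Our rounding arguments adapt the folding and smoothing of Raghavendra and Steurer [10]; see also [16] for the duality between integrality gaps and rounding rules. Hiding a linear function is the reason abelian Cayley expanders need logarithmic degree [14]. Quadratic forms play a similar role in Reed–Muller codes and in Altman's bound for progressions with random differences [15].

## 3 Stochastic Discrete Optimization

We first generalize the three steps of [1]: relaxation, gradient ascent and rounding. We then show that the resulting ratio cannot be improved with boundedly many samples.

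**Rounding without knowing the objective.** Independent rounding need not attain $\alpha_{\rm LP}$. It does so after the marginals pass through a random rule that depends only on $\Lambda$. The proof is in Appendix A.

**Lemma 1.** *For every finite $\mathcal N\subset\Delta$ there is a random map $R:\mathcal N\to\Delta$ such that*
$$\mathbb E_R\,F_f\big(R(\mu_1),\dots,R(\mu_k)\big)\ \ge\ \alpha_{\rm LP}\,\bar F_f(\mu)$$
*for all $k$, all $\Lambda$-objectives $f$ and all $\mu\in\mathcal N^k$.*

**Algorithm 1: Stochastic maximization via the basic linear program**

1. Let $m=\lceil q/\varepsilon^2\rceil$, and let $\mu^{(1)}$ have uniform marginals.
2. For $t=1,\dots,m$, draw $f_t\sim\Gamma$ and take a supergradient $g_t$ of $\bar F_{f_t}$ at $\mu^{(t)}$, using (2) below. Let $\mu^{(t+1)}$ be the projection of $\mu^{(t)}+\frac{2k}{\sqrt{qm}}g_t$ onto $\Delta^k$.
3. Let $\bar\mu=\frac1m\sum_{t\le m}\mu^{(t)}$. Move each $\bar\mu_i$ to the nearest point $\tilde\mu_i$ of a finite $\varepsilon/2$-net $\mathcal N\subset\Delta$ in total variation distance.
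4. Draw $R$ from Lemma 1 and output independent labels $x_i\sim R(\tilde\mu_i)$.

**Convergence rate.** A joint distribution with $j$-th marginal $\nu_j$ can be given marginal $\mu_j$ by changing coordinate $j$ with probability $\frac12\|\nu_j-\mu_j\|_1$. Therefore
$$\psi^+(\mu)=\max_\nu\Big\{\mathbb E_\nu\psi-\tfrac12\sum_j\mathrm{osc}_j(\psi)\,\|\nu_j-\mu_j\|_1\Big\}, \tag{2}$$
where $\nu$ ranges over all distributions on $[q]^r$. The right side is concave on all of $\mathbb R^{qr}$. It supplies supergradients $g_t$ whose entries in block $i$ are at most $\sigma_i(f_t)/2$ in absolute value. Hence $\|g_t\|_2\le\frac12\sqrt{q/k}$.

Every point of $\Delta^k$ is within distance $\sqrt k$ of $\mu^{(1)}$, and $\bar F_f=\mathbb E\bar F_{f_t}$. The standard bound for projected gradient ascent [17] gives
$$\mathbb E\bar F_f(\bar\mu)\ge\mathrm{OPT}(f)-\tfrac12\sqrt{q/m}\ge\mathrm{OPT}(f)-\varepsilon/2.$$
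By (2), step 3 loses at most another $\varepsilon/2$. Lemma 1 now yields the following.

**Theorem 2.** *For every family, $m_\Lambda(k,\alpha_{\rm LP},\varepsilon)\le\lceil q/\varepsilon^2\rceil$.*

**Lower bounds from hidden linear forms.** In all our hard distributions, a sample reveals a bounded number of linear measurements of a secret vector.

Let $p$ be prime, and let $\mathcal D$ be uniform either on $\mathbb F_p^d$ or on its standard basis. Let $\ell\sim\mathcal D^D$, and let $\theta\in\mathbb F_p^d$ and $b\in\mathbb F_p^D$ be uniform, all independent. Write $\ell(\theta)=(\langle\ell_j,\theta\rangle)_{j\le D}$.

**Lemma 3.** *Let $f_{\ell,b}$ be functions from a finite set of solutions to $[0,W]$. Suppose that*

- *(C) there are solutions $x^\theta$ with $\mathbb E_{\theta,\ell}f_{\ell,\ell(\theta)}(x^\theta)\ge c$;*
- *(S) every solution $x$ has $\mathbb E_{\ell,b}f_{\ell,b}(x)\le s$.*

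*Let $\Gamma_\theta$ be the law of $f_{\ell,\ell(\theta)}$ for fixed $\theta$, and let $2\varepsilon\le\alpha c-s$. An algorithm that satisfies (1) on every $\Gamma_\theta$ needs $m+1\ge\varepsilon d/(WD^2)$.*

The main step is to turn an arbitrary integrality gap into such functions, using only terms from $\Lambda$ and only $2^{O(d)}$ variables. We index each variable by a list of affine functions of $\theta$. The position of the smallest value in the list is a random seed, on which the variables of a term agree if they know $\theta$. Permuting the lists then realizes any local distribution of the linear program. Details are in Appendix B.

**Theorem 4.** *For every family, every $\alpha>\alpha_{\rm LP}$ and all sufficiently small $\varepsilon>0$, we have $m_\Lambda(k,\alpha,\varepsilon)=\Omega(\log k)$.*

**Optimizing the semidefinite relaxation.** A logarithmic number of samples is enough to replace gradient ascent on marginals by mirror ascent on Gram matrices. This gives our main result, proved in Appendix C.

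**Theorem 5.** *Let $\Lambda$ be finite, let $0<\alpha\le1$, and let $\varepsilon>0$ be sufficiently small in terms of $\Lambda$ and $\alpha$.*

1. *If $\alpha\le\alpha_{\rm LP}$, then $m_\Lambda(k,\alpha,\varepsilon)=O(1)$.*
2. *If $\alpha_{\rm LP}<\alpha\le\alpha_{\rm SDP}$, then $m_\Lambda(k,\alpha,\varepsilon)=\Theta(\log k)$.*
3. *If $\alpha>\alpha_{\rm SDP}$, then no randomized polynomial-time algorithm satisfies (1), assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

*The first two statements are unconditional, and their upper bounds are attained in polynomial time.*

**Remark.** The third statement follows from Raghavendra's theorem [9]. It shows that the first two cover the whole tractable range.

**Time complexity.** For finite $\Lambda$, Lemma 1 amounts to finitely many inequalities, one for each $\psi$ and each tuple of net points. By Carathéodory's theorem, $R$ can have finite support and be fixed in advance. Each step of Algorithm 1 solves one constant-size linear program per term and projects onto $k$ simplices. For fixed $\varepsilon$, the number of operations is linear in $k$ plus the input size.

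**Comparison to Greedy.** The comparison with Greedy in [1] is between upper bounds. The following proposition, proved in Appendix D, gives a separation.

**Proposition 6.** *Let $p\ge2$ and $k=p^{d-1}$. There is a distribution on weighted coverage functions with $B^2\rho^2\le4p$ and $\mathrm{OPT}\ge1$ under the $k$-cardinality constraint, such that Greedy on the average of any $m\ge1$ samples returns a set of value at most $2/p+m/d$, however it breaks ties.*

Thus Greedy needs $\Omega(\log k)$ samples for *any* fixed positive ratio. On the same distribution, the algorithm of [1] reaches $1-1/e-\varepsilon$ from $4p/\varepsilon^2$ samples.

## 4 Applications

**Coverage functions.** Lemma 1 of [1] implies $\alpha_{\rm LP}(\mathrm{Cov}_q)\ge1-1/e$ for every $q$. This constant is a statistical barrier. For partition matroids it persists beyond the logarithmic range (Appendix E).

**Theorem 7.** *For every $\alpha>1-1/e$ there are a prime $p$ and $\varepsilon>0$ such that:*

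- *(a) Under a $k$-cardinality constraint, with $k$ a power of $p$, satisfying (1) for coverage functions with $B^2\rho^2\le p$ requires $\Omega(\log k)$ samples.*
- *(b) $m_{\mathrm{Cov}_p}(k,\alpha,\varepsilon)=\Omega(\log^2k)$.*

**Near-optimal solutions.** A binary code is *$(r,\delta)$-locally decodable* if each message bit can be recovered with probability at least $1/2+\delta$ by $r$ nonadaptive queries to any word within relative distance $\delta$ of the codeword. Let $\mathrm{LDC}_{r,\delta}(N)$ be the largest message length of such a code of length at most $N$.

The *degree* of $\Lambda$ is the least $r$ such that each $\psi\in\Lambda$ is a sum of functions of at most $r$ arguments. Call $\Lambda$ *symmetric* if it is closed under permuting the labels of any one argument. The next two results are proved in Appendix F.

**Theorem 8.** *Let $\Lambda$ be finite and of degree $r$.*

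- *(a) For every $\varepsilon>0$ there is $\delta>0$ with $m_\Lambda(k,1,\varepsilon)=O\big(1+\mathrm{LDC}_{r,\delta}(qk)\big)$.*
- *(b) If $\Lambda$ is symmetric, then for every $\delta>0$ there are $\alpha<1$ and $\varepsilon,c>0$ with $m_\Lambda(k,\alpha,\varepsilon)+1\ge c\,\mathrm{LDC}_{r,\delta}(ck)$.*

**Corollary 9.** *For some $\alpha<1$ and $\varepsilon>0$, $m_{\mathrm{Cov}_2}(k,\alpha,\varepsilon)$ grows faster than every power of $\log k$. Moreover, $m_{\mathrm{Cov}_q}(k,\alpha,\varepsilon)\ge k^{\Omega(1)}$ holds for some fixed $q$, $\alpha\le1$ and $\varepsilon$ if and only if constant-query locally decodable codes of polynomial length exist.*

The codes announced in [24, Theorem 25] raise the lower bound to $\exp\exp\big(\Omega(\sqrt{\log\log k})\big)$. We do not know whether bounds of this strength hold for every $\alpha>1-1/e$.

**Max-Cut.** Here $\alpha_{\rm LP}=1/2$ and $\alpha_{\rm SDP}\approx0.878$ [19, 20]. By Theorem 5, no algorithm improves on the ratio of a random cut from $o(\log k)$ sample graphs, while $O(\log k)$ graphs give the Goemans–Williamson ratio in polynomial time. Two-query codes have logarithmic message length [21], so Theorem 8(a) shows that the sample complexity is $\Theta(\log k)$ for every $\alpha\in(1/2,1]$ and all small $\varepsilon$.

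## References

1. M. R. Karimi, M. Lucic, H. Hassani, A. Krause. Stochastic submodular maximization: the case of coverage functions. NIPS 2017.
2. U. Feige. A threshold of ln n for approximating set cover. JACM, 1998.
3. H. Hassani, M. Soltanolkotabi, A. Karbasi. Gradient methods for submodular maximization. NIPS 2017.
4. A. Karbasi, H. Hassani, A. Mokhtari, Z. Shen. Stochastic continuous greedy++: when upper and lower bounds match. NeurIPS 2019.
5. Q. Zhang, Z. Deng, Z. Chen, H. Hu, Y. Yang. Stochastic continuous submodular maximization: boosting via non-oblivious function. ICML 2022.
6. T. Si Salem, G. Özcan, I. Nikolaou, E. Terzi, S. Ioannidis. Online submodular maximization via online convex optimization. arXiv:2309.04339.
7. S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Stochastic convex optimization. COLT 2009.
8. H. Cheng, Y. Zheng, M. Molinaro, A. Basu. Sample complexity of stochastic optimization with integer variables. arXiv:2605.07239.
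9. P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? STOC 2008.
10. P. Raghavendra, D. Steurer. How to round any CSP. FOCS 2009.
11. Y. Yoshida. Optimal constant-time approximation algorithms and (unconditional) inapproximability results for every bounded-degree CSP. STOC 2011.
12. Y. Fei, D. Minzer, S. Wang. A dichotomy theorem for multi-pass streaming CSPs. Preprint, 2025.
13. J. Briët, Z. Dvir, S. Gopi. Outlaw distributions and locally decodable codes. arXiv:1609.06355.
14. N. Alon, Y. Roichman. Random Cayley graphs and expanders. Random Structures & Algorithms, 1994.
15. D. Altman. On Szemerédi's theorem with differences from a random set. Acta Arithmetica, 2020.
16. V. Dalmau, A. Krokhin, R. Manokaran. Towards a characterization of constant-factor approximable finite-valued CSPs. JCSS, 2018.
17. S. Shalev-Shwartz. Online learning and online convex optimization. Foundations and Trends in Machine Learning, 2012.
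18. S. Kakade, S. Shalev-Shwartz, A. Tewari. Regularization techniques for learning with matrices. JMLR, 2012.
19. M. Goemans, D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. JACM, 1995.
20. U. Feige, G. Schechtman. On the optimality of the random hyperplane rounding technique for MAX CUT. Random Structures & Algorithms, 2002.
21. I. Kerenidis, R. de Wolf. Exponential lower bound for 2-query locally decodable codes via a quantum argument. JCSS, 2004.
22. O. Alrabiah, V. Guruswami, P. Kothari, P. Manohar. A near-cubic lower bound for 3-query locally decodable codes from semirandom CSP refutation. arXiv:2308.15403.
23. K. Efremenko. 3-query locally decodable codes of subexponential length. SIAM Journal on Computing, 2012.
24. Quasipolynomial-size private simultaneous messages, improved PIR and LDC. arXiv:2612.15483.

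## A Proof of Lemma 1

Let $J$ be an objective, and let $\phi$ color its variables from a finite set $C$. For large $n$, define the *blow-up* $J_n$ on the variables $C\times[n]$. It replaces each term $e$ by the average of its copies on the tuples $((\phi(i),t_i))_{i\in e}$ with distinct $t_i$. Then
$$\limsup_{n\to\infty}\mathrm{OPT}(J_n)\ \le\ \max_{R:C\to\Delta}F_J(R\circ\phi). \tag{3}$$
Indeed, given an assignment, let $R(c)$ be the distribution of its labels on $\{c\}\times[n]$. Independent indices $t_i$ would give exactly the value $F_J(R\circ\phi)$, and they collide with probability at most $|e|^2/n$.

Now take finitely many pairs $(\psi,\mu)$, where $\psi\in\Lambda$ and $\mu$ is a tuple of points of $\mathcal N$, with nonnegative weights $w_{\psi,\mu}$. Place these terms on disjoint variables to form $J$, and color each variable by its prescribed marginal. Giving each variable of $J_n$ its color as marginal shows that $\mathrm{LP}(J_n)\ge\sum w_{\psi,\mu}\psi^+(\mu)$. By (3), some rule $R$ satisfies
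$$\sum w_{\psi,\mu}\big[F_\psi(R\circ\mu)-\alpha_{\rm LP}\psi^+(\mu)\big]\ge0.$$

The rules form a compact set, and each bracket is continuous in $R$. By the minimax theorem, some distribution on rules gives each of these finitely many brackets a nonnegative mean. The distributions on rules form a weakly compact set, so a single distribution works for all pairs. Summing over the terms of $f$ proves the lemma. ∎

## B Proofs of Lemma 3 and Theorem 4

### B.1 Lemma 3

Draw $\theta$ uniformly, and give the algorithm the pairs $(\ell,\ell(\theta))$ that define its samples. The expected value of its output $x$ equals its expected value on a fresh sample, whose forms $\ell$ are independent of $x$.

A subspace of dimension less than $j$ has $\mathcal D$-probability at most $j/d$. This is clear for the basis. For the whole space it follows from $2^{j-1-d}\le j/d$ for $1\le j\le d$. Thus, except with probability at most $(m+1)D^2/d$, none of the $D$ fresh forms lies in the span of all the forms preceding it.

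In that event, $\ell(\theta)$ is uniform given $\ell$ and everything the algorithm has seen. By nonnegativity and (S), the expected value of $x$ is at most $s+W(m+1)D^2/d$. By (1) and (C), it is at least $\alpha c-\varepsilon\ge s+\varepsilon$. ∎

**Normalization.** A construction on $k_0$ variables extends to any $k\ge k_0$: average $\lfloor k/k_0\rfloor$ disjoint copies and leave the remaining variables unused. This preserves (C) and (S) and increases $L$ by a factor at most $\sqrt2$. A constant bound on $L$ becomes $L\le1$ after scaling. We use both facts below without further comment.

### B.2 Theorem 4

**The gap instance.** Choose $J=\sum_e w_e\psi_e$, on a variable set $V$, with $\mathrm{OPT}(J)<\alpha\,\mathrm{LP}(J)$. The linear program has rational constraints. It therefore has optimal marginals $\mu_v$ and local distributions $\nu_e$ whose probabilities are multiples of some $1/N$.

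Choose maps $h_v:[N]\to[q]$ with empirical distributions $\mu_v$. For each term, choose tuples $y^{e,1},\dots,y^{e,N}$ with empirical distribution $\nu_e$. Since the marginals agree, for each $v\in e$ there is a permutation $\pi_{e,v}$ of $[N]$ with
$$h_v(\pi_{e,v}(t))=y^{e,t}_v\qquad(t\in[N]). \tag{4}$$
Fix a prime $p$ so large that $c=(1-N^2/p)\mathrm{LP}(J)$ and $s=\mathrm{OPT}(J)$ satisfy $\alpha c>s$.

**The samples.** Let $Z$ be the space of affine functions $\mathbb F_p^d\to\mathbb F_p$. The variables are the pairs $(v,z)\in V\times Z^N$. Permutations act on lists by $(\pi z)_{\pi(t)}=z_t$.

Take $D=|V|N$ and let $\mathcal D$ be uniform on $\mathbb F_p^d$. A pair $(\ell,b)$ defines lists $a_v\in Z^N$ by $a_{v,t}=\langle\ell_{v,t},\cdot\rangle-b_{v,t}$. Put
$$f_{\ell,b}(x)=\sum_e w_e\ \mathbb E_{z\in Z^N}\ \psi_e\Big(\big(x(v,\ \pi_{e,v}z+a_v)\big)_{v\in e}\Big).$$
This is a $\Lambda$-objective with values at most $W=\sum_e w_e\max\psi_e$. Each map $z\mapsto\pi_{e,v}z+a_v$ is a bijection, so $\sigma_{(v,z)}(f_{\ell,b})=\sigma_v(J)/|Z|^N$. Hence $L(f_{\ell,b})=L(J)$.

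**Condition (S).** For uniform $(\ell,b)$ and fixed $z$, the lists $\pi_{e,v}z+a_v$, $v\in e$, are independent and uniform. So $\mathbb E f_{\ell,b}(x)=F_J(\mu')\le s$, where $\mu'_v$ is the distribution of the labels of $x$ on $\{v\}\times Z^N$.

**Condition (C).** Order $\mathbb F_p$ arbitrarily and define
$$x^\theta(v,z)=h_v\big(\arg\min_t z_t(\theta)\big),$$
breaking ties arbitrarily. If $b=\ell(\theta)$, every $a_{v,t}$ vanishes at $\theta$. With probability at least $1-N^2/p$ the values $z_t(\theta)$ are distinct. Given this, their minimizer $t^*$ is uniform on $[N]$.

The minimizer for the list $\pi_{e,v}z+a_v$ is then $\pi_{e,v}(t^*)$. By (4), the term receives the tuple $y^{e,t^*}$, which has law $\nu_e$. All terms are nonnegative, so $f_{\ell,\ell(\theta)}(x^\theta)\ge c$.

There are $|V|p^{(d+1)N}$ variables, so we may take $d=\Omega(\log k)$. Lemma 3 completes the proof. ∎

## C Proof of Theorem 5

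Theorems 2 and 4 give statement 1 and the lower bound in statement 2. Scale the functions in $\Lambda$ to take values in $[0,1]$. Let $r$ be their largest arity and $\kappa>0$ their smallest oscillation in any argument. Fix a small $\eta>0$.

### C.1 Removing heavy variables

Let $\deg_i=\sum_{e\ni i}w_e\le\sigma_i/\kappa$. Each sample has total weight at most $1/\kappa$. Delete from it every term containing a variable with $\deg_i>K/k$, where $K=1/(\kappa^2\eta)$. The deleted weight is at most
$$\frac kK\sum_i\deg_i^2\le\eta.$$
At a cost of $\eta$, we may therefore assume that all degrees are at most $K/k$.

### C.2 A penalized relaxation

Write $|\cdot|_1$ for the entrywise norm. For an objective $J$ and a symmetric matrix $X$, define
$$H_J(X)=\sum_e w_e\max_\nu\big\{\mathbb E_\nu\psi_e-\lambda\,|X_e-M(\nu)|_1\big\},$$
where $\nu$ ranges over distributions. This function is concave in $X$ and linear in the weights. The frames $u_{i,a}=\mathbb I(x_i=a)u_0$ show that $\max_{\mathcal K}H_J\ge\mathrm{OPT}(J)$.

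**Lemma 10.** *There is $\lambda=\lambda(q,r,\eta)$ such that $\mathrm{OPT}(J)\ge(1-\eta)\,\alpha_{\rm SDP}\,H_J(X)$ for every $\Lambda$-objective $J$ and every $X\in\mathcal K$.*

*Proof.* Delete the terms whose contribution to $H_J(X)$ is negative. This does not increase $\mathrm{OPT}$ or decrease $H$. For each remaining term, the maximizer $\nu_e$ satisfies $|X_e-M(\nu_e)|_1\le1/\lambda$.

Let $X_i$ be the diagonal of block $(i,i)$. The block $X_{ij}$ has row sums $X_i$ and column sums $X_j$. Hence $X_e$ is the image under $M$ of the signed measure
$$\bigotimes_{i\in e}X_i+\sum_{\{i,j\}\subseteq e}(X_{ij}-X_i\otimes X_j)\otimes\bigotimes_{l\in e\setminus\{i,j\}}X_l.$$
The linear map $M$ has a bounded right inverse on its image. So $X_e-M(\nu_e)=M(\zeta_e)$ with $\|\zeta_e\|_\infty\le C_{q,r}/\lambda$. Taking the trace of a diagonal block shows that $\zeta_e$ has total mass zero.

Take $\lambda=C_{q,r}q^r/\eta$. Then
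$$\nu'_e=(1-\eta)(\nu_e+\zeta_e)+\eta\cdot\mathrm{uniform}$$
is a distribution, and $\nu'_e\ge(1-\eta)\nu_e$. These distributions are consistent with $(1-\eta)X+\eta X^{\rm unif}\in\mathcal K$, where $X^{\rm unif}$ is the moment matrix of a uniform assignment. Thus $\mathrm{SDP}(J)\ge(1-\eta)H_J(X)$. ∎

### C.3 Mirror ascent

For a sample $f_\gamma$ and symmetric matrices $X,X'$,
$$|H_{f_\gamma}(X)-H_{f_\gamma}(X')|\le\lambda\sum_e w_e|X_e-X'_e|_1=\lambda\langle G,X-X'\rangle, \tag{5}$$
where $G=\sum_e w_e\,\mathrm{sign}(X_e-X'_e)$, with each summand padded by zeros. The matrix $G$ is symmetric and has absolute row sums at most $rqK/k$, which also bounds its operator norm. As a function of $X/k$, therefore, $H_{f_\gamma}$ is $\lambda rqK$-Lipschitz in trace norm.

The matrices in $\mathcal K/k$ are positive semidefinite with trace one. On such matrices the von Neumann entropy lies in $[0,\ln(qk)]$ and is strongly concave in trace norm, with an absolute constant [18]. Follow-the-regularized-leader with this regularizer has regret $O(\lambda rqK\sqrt{m\ln(qk)})$ [17]. Each iterate is independent of the next sample, so the average iterate $\bar X$ satisfies
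$$\mathbb E H_f(\bar X)\ge\mathrm{OPT}(f)-\eta\qquad\text{for }m=O(\log k). \tag{6}$$
Each step maximizes a strongly concave function over the explicit semidefinite region $\mathcal K$. Inverse-polynomial accuracy suffices and takes polynomial time.

### C.4 Rounding

**Lemma 11.** *For every $\delta>0$, a randomized polynomial-time procedure maps $X\in\mathcal K$ to $\tilde X\in\mathcal K$ so that each entry changes by at most $\delta$ in expectation, and $\tilde X$ is generated by a number of distinct frames that depends only on $q$ and $\delta$.*

*Proof.* For each $\delta'>0$ there is $\xi\in(0,\delta')$ with the following property. In any dimension at least $q$, if $q$ vectors sum to $u_0$ and have pairwise inner products at most $\xi$ in absolute value, they can be made a frame by moving each by at most $\delta'$. This follows from compactness: the vectors lie in a $q$-dimensional subspace, their squared norms sum to at most $1+q^2\xi$, and every limit as $\xi\to0$ is a frame.

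Factor $X$ into frames. Keep the component along $u_0$, and map $u_0^\perp$ to $\mathbb R^n$ by a matrix of independent $N(0,1/n)$ entries. Each frame still sums to $u_0$, and each inner product has mean squared error at most $2/n$. Replace each projected tuple by the nearest member of a finite $\delta'$-net of the frames in $\mathbb R^{n+1}$.

Fix two variables. Except with probability $O(q^2/(n\xi^2))$, the projection preserves all inner products of their vectors up to $\xi$. In that case their vectors then move by at most $2\delta'$, and their entries change by $O(\delta')$ in total. Otherwise the entries change by at most $2$. Choose $\delta'$ small and then $n$ large. ∎

Apply Lemma 11 to $\bar X$ with $\delta=\eta\kappa/(\lambda r^2q^2)$. By (5) and (6), $\mathbb E H_f(\tilde X)\ge\mathrm{OPT}(f)-2\eta$.

Let $\phi$ color each variable by its frame in $\tilde X$. In a blow-up of $f$, give every variable its color as its frame. The penalized value is then exactly $H_f(\tilde X)$. Lemma 10 and (3) imply
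$$\max_R F_f(R\circ\phi)\ge(1-\eta)\,\alpha_{\rm SDP}\,H_f(\tilde X).$$

Restricting the values of $R$ to an $\eta$-net of $\Delta$ loses at most $\eta$ and leaves constantly many rules. Each $F_{f_\gamma}(R\circ\phi)$ is computable and lies in $[0,1/\kappa]$. By Hoeffding's inequality, $O(1)$ fresh samples select a rule within $\eta$ of the best in expectation. We round independently with that rule.

Since $\mathrm{OPT}(f)\le1/\kappa$, the output has expected value at least $\alpha_{\rm SDP}\mathrm{OPT}(f)-(5+1/\kappa)\eta$, including the loss in C.1. This proves statement 2.

### C.5 Hardness

Under the Unique Games Conjecture, it is NP-hard to approximate $\Lambda$-objectives within any fixed ratio above $\alpha_{\rm SDP}$ [9, 10]. Take an objective of total weight one on $n$ variables. Its optimum is at least $\kappa q^{-r}$.

Replace variable $i$ by $\lceil n\deg_i\rceil$ copies, and each term by its average over all choices of copies. The optimum is unchanged, and picking a random copy of each variable converts an assignment back with the same expected value. The new objective has at most $(r+1)n$ variables, each of degree at most $1/n$, so $L\le r+1$.

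Scale it by $1/(r+1)$ and let $\Gamma$ be a point mass on it. Then (1) gives expected ratio at least $\alpha-\varepsilon(r+1)q^r/\kappa$, which exceeds $\alpha_{\rm SDP}$ for small $\varepsilon$. Repeating the algorithm and keeping the best output would place NP in BPP. ∎

## D Proof of Proposition 6

The ground set is $\mathbb Z_p^d$, which has $k$ lines in each coordinate direction. Choose numbers $\beta_i(a)\in(0,1/p)$ that, together with $1$, are linearly independent over $\mathbb Q$. For uniform $i\in[d]$, the sample is
$$f_i(S)=\frac1k\Big(\#\{\text{lines in direction }i\text{ meeting }S\}+\sum_{z\in S}\beta_i(z_i)\Big).$$
This is a weighted coverage function with singleton values at most $2/k$, so $B^2\rho^2\le4p$. The set $\{z:\sum_jz_j=0\}$ has size $k$ and meets every line, so $\mathrm{OPT}\ge1$.

Let $I$ be the set of sampled directions. Divide the ground set into cells by fixing the coordinates outside $I$. The sample average is a sum of identical functions on the cells.

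By the choice of $\beta$, two unselected elements of one cell never have equal gains. So in each cell Greedy follows the same sequence, with strictly decreasing gains. It takes the $j$-th element of every cell before any $(j+1)$-st element. The number of cells divides $k$, so it selects the same subset in every cell.

The output is therefore a union of lines in each direction outside $I$, and meets only a $1/p$ fraction of the lines in that direction. Its value is at most $m/d+1/p+1/p$. ∎

## E Proof of Theorem 7

### E.1 Cardinality constraint

The ground set is the space $Z$ of affine functions on $\mathbb F_p^d$, and $k=p^d$. Take $D=p$ uniform forms and put $a_t=\langle\ell_t,\cdot\rangle-b_t$ for $t\in\mathbb F_p$. Define the coverage function
$$f_{\ell,b}(S)=\Pr_{z\in Z}\big[z+a_t+t\in S\text{ for some }t\big].$$
Its singleton values are at most $1/k$, so $B^2\rho^2\le p$.

If $b=\ell(\theta)$, the $k$-set $\{z:z(\theta)=0\}$ has value one, as witnessed by $t=-z(\theta)$. For uniform $(\ell,b)$ the $p$ points are independent and uniform, so every feasible set has mean value at most $1-(1-1/p)^p$. This is less than $\alpha$ for large $p$. Apply Lemma 3. ∎

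### E.2 Partition matroid

Let $D$ be odd. Split $\mathbb F_p$ into a set $P$ of size $D$ and its complement $T$. The variables are pairs $(t,z)$ with $t\in T$ and $z=(z_h)_{h\in P}\in(\mathbb F_p^n)^P$. Labels lie in $\mathbb F_p$.

The secret is a quadratic form $Q(y)=\sum_{i<j}\theta_{ij}y_iy_j$, so $d=\binom n2$. Let $\mathcal D$ be uniform on the coordinate forms. If $\ell_h$ reads $\theta_{ij}$, put $a_h=e_i+e_j$, so that $\langle\ell_h,\theta\rangle=Q(a_h)$. Let $f_{\ell,b}(x)$ be the probability, over uniform $z$ and $u,v\in\mathbb F_p$, that some $t\in T$ satisfies
$$x\Big(t,\big(z_h+\tfrac{a_h}{t-h}\big)_{h\in P}\Big)=u+vt+\sum_{h\in P}\frac{b_h}{t-h}. \tag{7}$$
This is a $\mathrm{Cov}_p$-objective. Each of its $|T|p^{nD}$ variables has $\sigma_i=p^{-nD}$, so $L=|T|$.

**Condition (C).** Set $x^\theta(t,z)=\sum_h(t-h)Q(z_h)$. With the bilinear form $\beta(y,a)=Q(y+a)-Q(y)-Q(a)$,
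$$(t-h)\,Q\Big(z_h+\frac{a_h}{t-h}\Big)=(t-h)Q(z_h)+\beta(z_h,a_h)+\frac{Q(a_h)}{t-h}.$$
When $b_h=Q(a_h)$, the fractions in (7) cancel. What remains is an affine equation in $t$ with independent uniform coefficients. It has a root in $T$ with probability at least $c=1-(D+1)/p$.

**Condition (S).** Fix $x,\ell,z,u,v$, and let $b$ be uniform. The left sides of (7) are fixed. Any $D$ rows of the Cauchy matrix $(1/(t-h))_{t\in T,h\in P}$ are linearly independent. So the events (7) are $D$-wise independent, each with probability $1/p$. By Bonferroni's inequality, their union has probability at most
$$s=\sum_{j=1}^D(-1)^{j-1}\binom{p-D}{j}p^{-j}.$$

As $p\to\infty$, $c$ tends to $1$ and $s$ tends to a limit of at most $1-1/e+1/D!$. Choose $D$ and then $p$ so that $\alpha c>s$. We may take $n=\Omega(\log k)$, and Lemma 3 gives $m=\Omega(d)=\Omega(\log^2k)$. ∎

## F Proofs of Theorem 8 and Corollary 9

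### F.1 Theorem 8(a)

We use [13, Theorem 1.4] in the following form. Let $g_1,\dots,g_m$ be i.i.d. multilinear polynomials of degree at most $r$ on $\{\pm1\}^N$. Suppose that in each of them, the coefficients involving any one variable have absolute sum at most $1/N$. If
$$\mathbb E\Big\|\frac1m\sum_t g_t-\mathbb Eg_1\Big\|_\infty\ge\eta,$$
then there is an $(r,\Omega(\eta))$-locally decodable code of length $N$ with message length $\Omega(\eta^2m/\log(1/\eta))$.

Remove heavy variables as in C.1, at cost $\varepsilon/3$. Encode an assignment by its $qk$ label indicators, written as signs. For each $\psi\in\Lambda$, fix a polynomial of degree at most $r$ that represents it in these bits.

Each sample becomes a polynomial in which the coefficients involving any one bit have absolute sum $O(1/k)$. After scaling by a constant, the quoted theorem applies. Hence, for suitable constants $C$ and $\delta$, taking $m\ge C(1+\mathrm{LDC}_{r,\delta}(qk))$ makes the expected uniform error less than $\varepsilon/3$. Maximizing the sample average then loses at most $2\varepsilon/3$. ∎

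### F.2 Theorem 8(b)

**A parity gadget.** Decompose $\psi=\sum_T\psi_T$, where $\psi_T$ depends on the arguments in $T$ and sums to zero over each of them. Since $\Lambda$ has degree $r$, some $\psi\in\Lambda$ has $\psi_T\ne0$ with $|T|=r$, and all components on larger sets vanish.

Products of differences of two label indicators span the space containing $\psi_T$. After relabeling, we may thus assume that $\psi_T$ has positive inner product with $\prod_{j\in T}\chi(y_j)$, where $\chi=\mathbb I(\cdot=1)-\mathbb I(\cdot=2)$. Let $\tau_j$ swap labels $1$ and $2$ in argument $j$. Then
$$\prod_{j\in T}(I-\tau_j)\,\psi=a\prod_{j\in T}\chi(y_j)\qquad\text{with }a>0.$$

The sum of $\psi$ over all tuples of label permutations is a constant $A$. The left side above is a signed sum over distinct such tuples. So for $b=\pm1$, the function $g_b=A+ab\prod_{j\in T}\chi(y_j)$ is a nonnegative combination of members of $\Lambda$.

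**The samples.** We use the normal form in [22, Fact 2.4]. An $(r,\delta)$-locally decodable code with message length $d$ and length $N$ yields a code $C:\{\pm1\}^d\to\{\pm1\}^{N'}$ with $N'=O(N)$ and the following property. For each $i$ there is a family $\mathcal H_i$ of at least $\delta'N'$ disjoint $r$-sets with
$$\mathbb E_\theta\Big[\theta_i\prod_{v\in h}C(\theta)_v\Big]\ge\delta'\qquad(h\in\mathcal H_i),$$
where $\delta'>0$ depends only on $r$ and $\delta$.

Let $f_{i,b}$ be the average of $g_b$ over the sets $h\in\mathcal H_i$. For the arguments outside $T$, use disjoint variables from a fixed pool of $O(N')$ spare ones. Each variable occurs in at most one gadget, so $L=O(1)$.

Apply Lemma 3 with $p=2$, $D=1$ and coordinate forms, identifying $\mathbb F_2$ with $\{\pm1\}$. Condition (S) holds with $s=A$. An assignment with $\chi(x^\theta_v)=C(\theta)_v$ gives (C) with $c=A+a\delta'$. Any $\alpha\in(s/c,1)$ therefore requires $m+1=\Omega(d)$ for small $\varepsilon$. ∎

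### F.3 Corollary 9

The coverage terms of arity at most $r$ form a finite symmetric family of degree $r$. Efremenko [23] constructs binary three-query codes of length $\exp\exp\big(O(\sqrt{\log d\log\log d})\big)$ for messages of length $d$. Theorem 8(b) then gives the first claim. It also turns constant-query codes of polynomial length into a polynomial sample lower bound.

Conversely, a coverage objective with $L\le1$ has $\sum_e w_e|e|=\sum_i\sigma_i\le1$. Deleting its terms of arity greater than $r=\lceil2/\varepsilon\rceil$ loses at most $\varepsilon/2$. Theorem 8(a) applies to the remaining terms, so a polynomial sample lower bound forces $\mathrm{LDC}_{r,\delta}(qk)\ge k^{\Omega(1)}$ for some $\delta>0$. ∎
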